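\documentclass[pra,aps]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\par\noindent{\em Proof.} }{\hfill$\Box$\par\medskip}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ball}{{\cal B}}
\begin{document}

\title{Noisy static heuristics for RandomWalkSAT on random XORSAT:\\
relaxation up to the clustering threshold, metastability beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The RandomWalkSAT procedure flips a uniformly chosen variable of a violated
clause. We determine how far its dynamical threshold can be raised on random
$K$-XORSAT by a static heuristic, that is, by flip weights which depend on
the formula but not on the current configuration. The heuristic is required
to be noisy: all but a sufficiently small fraction of the weights stay
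bounded away from zero. Within this class, and for every $K\ge3$, the answer
is exactly the clustering ratio $\alpha_s$. For each $\alpha<\alpha_s$ we
construct a local heuristic which finds a solution in a linear number of
flips. Between $\alpha_s$ and the satisfiability threshold, every noisy
static heuristic, started from a random configuration, keeps an extensive
energy for exponentially many flips. This holds even if its weights were
designed with full knowledge of the solutions. The proof rests on the
linearity of the evolution modulo 2, and needs neither detailed balance nor
a closure approximation.
\end{abstract}

\maketitle

\section{Introduction}

Random constraint satisfaction problems have thresholds of two kinds. Static
thresholds concern the set of solutions, which breaks into distant clusters
at a ratio $\alpha_s$ of clauses per variable and becomes empty at a larger
ratio $\alpha_c$. Dynamical thresholds concern a given algorithm, whose
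running time turns from polynomial to exponential at some ratio $\alpha_d$.
Relating the two is especially difficult for focused local search, where
only variables of violated clauses may move. Such a process has no useful
Gibbs measure. Over exponential times it also reads each clause again and
again, so that the formula cannot be treated as a source of fresh
randomness.

The simplest focused search is Papadimitriou's RandomWalkSAT~\cite{papa}.
Semerjian and Monasson~\cite{SM}, and Barthel, Hartmann and
Weigt~\cite{BHW}, found by approximate calculations and simulations that it
relaxes to a solution in linear time below a ratio $\alpha_d$, and is caught
on a metastable plateau above. Their threshold lies well below clustering.
For $K$-XORSAT the Markovian estimate is $\alpha_d=1/K$, whereas
$\alpha_s\simeq0.818$ for $K=3$ and $\alpha_s\sim(\ln K)/K$ for large $K$.
The authors of~\cite{SM} noted that $\alpha_d$ should vary with the rules of
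the search. They proposed to improve the algorithm by biasing the choice of
the variable according to local features of the formula, for instance in
favour of low degrees. They also asked whether the dynamical threshold has a
static interpretation.

We connect these two questions for random $K$-XORSAT. Among all biases that
are fixed by the formula and retain some randomness, the best achievable
threshold is the clustering ratio, for every $K\ge3$. Local biases approach
it arbitrarily closely, and no bias of this class, local or not, goes beyond
it.

Section~\ref{sec_def} gives the definitions, reviews earlier work and states
the two theorems. The heuristic for $\alpha<\alpha_s$ is built in
Section~\ref{sec_relax}. The exponential lower bound, which is our main
result, is proven in Section~\ref{sec_meta}. Open points are listed in
Section~\ref{sec_conclu}, and estimates on random hypergraphs are gathered
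in the appendices.

\section{Definitions, known results and main statements}
\label{sec_def}

\subsection{The random $K$-XORSAT problem}

Fix $K\ge3$. A formula $F$ on $N$ variables consists of
$M=\lfloor\alpha N\rfloor$ independent clauses. A clause $a$ is a uniformly
drawn ordered $K$-tuple of distinct variables, together with a uniform bit
$J_a$. Let ${\bf a}\in\mathbb{F}_2^N$ be the indicator vector of its
variables. A configuration $x\in\mathbb{F}_2^N$ violates $a$ if
$\langle{\bf a},x\rangle\ne J_a$. Averages over formulas are written
$[\cdot]$, and ``w.h.p.'' means with probability tending to one over the
formula. The symbols $\Pb$ and $\Ex$ refer to the search on a fixed formula.

The distance between two variables is the least number of clauses on a path
joining them. The ball $\ball(i,r)$ consists of the variables within
distance $r$ of $i$ and of the clauses made only of such variables. We call
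it a tree if its factor graph is one. We shall use {\em local convergence}:
the average, over variables or clauses, of a bounded function of a
neighbourhood of fixed radius converges in probability to its mean on the
Poisson tree, where each variable has a Poisson number of child clauses with
mean $K\alpha$. The size of a ball of fixed radius has bounded moments of
all orders. The degrees $d_i$ obey, w.h.p.,
\begin{equation}\label{deg}
\Delta\equiv\max_i d_i=O(\ln N/\ln\ln N)\ ,\qquad \sum_i d_i^2\le C_0N\ ,
\end{equation}
for a constant $C_0$.

{\em Leaf removal} starts from $H_0=F$ and obtains $H_r$ by deleting every
clause of $H_{r-1}$ that has a variable of degree one in $H_{r-1}$. What is
left at the end is the {\em core}. Every solution of the core extends to a
solution of $F$. The core appears, and the solutions split into clusters, at
\begin{equation}\label{alphas}
\alpha_s=\min_{\lambda>0}\frac{\lambda}{K(1-e^{-\lambda})^{K-1}}\ ,
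\end{equation}
see \cite{CDMM,MRZ,Molloy,AM,IKKM}. For $\alpha>\alpha_s$, let $\lambda$ be
the largest root of $\lambda=K\alpha(1-e^{-\lambda})^{K-1}$. The core has
$N_c$ variables, $M_c$ clauses and $N_2$ variables of core degree two, where
in probability~\cite{Molloy,AM}
\begin{equation}\label{core}
\frac{N_c}{N}\to1-(1+\lambda)e^{-\lambda}\ ,\qquad
\frac{KM_c}{N}\to\lambda(1-e^{-\lambda})\ ,\qquad
\frac{N_2}{N}\to\frac{\lambda^2e^{-\lambda}}{2}\ .
\end{equation}
The satisfiability threshold $\alpha_c\in(\alpha_s,1)$ is the ratio at which
$M_c/N_c$ reaches one~\cite{DM,PS}. Below it $F$ is satisfiable w.h.p. For
$\alpha_s<\alpha<\alpha_c$ there is $\kappa>0$ such that w.h.p.
\begin{equation}\label{kappa}
N_c-M_c\ge\kappa N\ .
\end{equation}
We always take $\alpha<\alpha_c$, so that $M\le N$.

\subsection{Static heuristics}

A {\em static heuristic} attaches a weight $w_{a,i}\in[0,1]$ to each of the
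$KM$ pairs made of a clause $a$ and a variable $i\in a$. The weights may be
any function of the formula. The search then runs as follows.
\begin{enumerate}
\item Draw a configuration uniformly at random.
\item Stop if it is a solution.
\item Among the pairs $(a,i)$ with $a$ violated, draw one with probability
proportional to $w_{a,i}$. Flip variable $i$ and return to step 2.
\end{enumerate}
The resolution time $T_{res}$ is the number of flips. It is infinite if the
search gets stuck because all available weights vanish. When
$\sum_{i\in a}w_{a,i}=1$ for every $a$, the violated clause is drawn
uniformly and only the choice of the variable is biased. RandomWalkSAT is
the case $w_{a,i}=1/K$.

A heuristic is {\em local} if $w_{a,i}$ is a fixed function of the shape of
a neighbourhood of $(a,i)$ whose radius does not depend on $N$. It is
{\em $(\beta,\eta)$-noisy} if at most $\beta N$ of its weights are smaller
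than $\eta$. For example, any static rule for choosing the variable, mixed
with a probability $K\eta$ of choosing it uniformly, is $(0,\eta)$-noisy.
Greedy rules, which count the clauses that a flip would break in the current
configuration, are not static.

\subsection{Known results on the dynamics}

On random $K$-SAT, the unbiased walk is known to take linear time for
$\alpha<1.63$ when $K=3$~\cite{ABS}, and for $\alpha\le2^K/(25K)$ when $K$
is large~\cite{CF}. It takes exponential time above a constant multiple of
$2^K(\ln K)^2/K$~\cite{CHH}. For XORSAT, Kaski~\cite{Kaski} proved an
exponential lower bound on an ensemble of random regular systems. Istrate,
Bonchi\c{s} and Marin~\cite{IBM} bounded the running time on individual
instances through drift conditions, and related the walk to voter and
annihilating particle systems. All these works treat the unbiased walk.
Their lower bounds use a drift of the Hamming distance away from a target,
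which a bias can alter.

The clustering ratio of XORSAT has been identified as an obstacle for other
kinds of procedures. Altarelli, Monasson and Zamponi~\cite{AMZ} showed, with
the methods of statistical physics, that a class of decimation heuristics
fails below $\alpha_s$ and that the best of them approaches it at large $K$.
Yung~\cite{Yung} ruled out certain sequential local algorithms above
$\alpha_s$. These algorithms assign each variable once. Montanari and
Semerjian~\cite{MS} studied the slowing down of reversible dynamics near
$\alpha_s$. We know of no earlier result giving the optimal threshold of a
class of focused searches at fixed $K$.

\subsection{The two regimes}

\begin{theorem}\label{th_relax}
Let $K\ge3$, $0<\alpha<\alpha_s$ and $\beta>0$. There are constants
$\eta,C>0$, a local static heuristic with $\sum_{i\in a}w_{a,i}=1$, and an
event ${\cal E}$ holding w.h.p., such that the heuristic is
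$(\beta,\eta)$-noisy on ${\cal E}$ and
$[{\bf 1}_{\cal E}\,\Ex\,T_{res}]\le CN$. In particular $T_{res}/N$ is
bounded in probability.
\end{theorem}

\begin{theorem}\label{th_meta}
Let $K\ge3$ and $\alpha_s<\alpha<\alpha_c$. There are $\beta,\epsilon>0$,
depending only on $K$ and $\alpha$, such that for every $\eta\in(0,1]$ there
is $c>0$ for which the following holds w.h.p. For every
$(\beta,\eta)$-noisy static heuristic, with probability at least
$1-e^{-cN}$, all configurations visited during the first $e^{cN}$ flips
violate at least $\epsilon N$ clauses.
\end{theorem}

The two statements concern the same class. Below $\alpha_s$, linear time is
possible however small the exceptional fraction $\beta$ is. Above
$\alpha_s$, exponential time is unavoidable once $\beta$ is small, however
weak the noise $\eta$ is. The bound $\epsilon$ on the energy does not depend
on $\eta$. Since Theorem~\ref{th_meta} holds for all heuristics at once,
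$e^{cN/2}$ restarts from random configurations do not help, even if the
weights are changed before each of them.

Theorem~\ref{th_meta} has no analogue of this generality for $K$-SAT. Given
a solution of a $K$-SAT instance, put weight $3/4$ on one true literal of
each clause and share the rest equally. The distance to this solution then
drops by at least $1/2$ per flip on average, so that $\Ex\,T_{res}\le2N$.
Such knowledge of the solutions is useless in the clustered phase of XORSAT.

\section{Relaxation below the clustering threshold}
\label{sec_relax}

\subsection{A heuristic built on leaf removal}

Run $R$ rounds of leaf removal. For a clause $a$ deleted in round $r\le R$,
call {\em pivot} $i_a$ its first variable of degree one in $H_{r-1}$. All
other clauses containing $i_a$ were deleted in earlier rounds. We may
therefore define recursively
\begin{equation}
v_a=1+\sum_{b\ni i_a,\ b\ne a}v_b\ ,\qquad\mbox{and then}\qquad
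s_i=\sum_{b\ni i,\ b\notin H_R}v_b\ .
\end{equation}
For $a\in H_R$ we keep $w_{a,i}=1/K$. For $a\notin H_R$ and $i\ne i_a$ we set
\begin{equation}\label{rule}
w_{a,i}=\begin{cases}0&\mbox{if $i$ occurs in $H_R$},\\[2pt]
\dfrac{1}{2K(1+s_i)}&\mbox{otherwise},\end{cases}
\end{equation}
and the pivot receives the remaining probability, which is at least $1/2$.
This heuristic is local, with a radius of order $R$.

Below $\alpha_s$ the connected components $\Gamma$ of $H_R$ have logarithmic
size once $R$ is large~\cite{AM}. We need an exponential moment of their
number of clauses $|\Gamma|$, which is obtained in Appendix~\ref{app_res}.

\begin{lemma}\label{lem_res}
Let $\alpha<\alpha_s$ and $A=(2K)^K$. For every small enough $\theta>0$
there are $R$ and an event ${\cal E}_1$ holding w.h.p., on which $H_R$ has
at most $\theta N$ variables, and such that
$[{\bf 1}_{{\cal E}_1}\sum_\Gamma A^{2|\Gamma|}]\le N$.
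\end{lemma}

\subsection{The resolution time}

We now prove Theorem~\ref{th_relax}. Apply Lemma~\ref{lem_res} with $\theta$
so small that $2\theta C_0\le\beta^2$. By local convergence there is
$\eta\le1/K$ such that w.h.p.\ at most $\theta N$ variables have
$2K(1+s_i)>1/\eta$. Let ${\cal E}$ be the event that this holds, that
${\cal E}_1$ and (\ref{deg}) hold, and that $F$ is satisfiable. On
${\cal E}$ the weights below $\eta$ involve at most $2\theta N$ variables.
By the Cauchy--Schwarz inequality there are at most
$\sqrt{2\theta C_0}\,N\le\beta N$ of these weights.

Consider first a component $\Gamma$ of $H_R$ with $m$ clauses. Its variables
are flipped only when one of its own clauses is selected. Each such step
brings them closer to a fixed solution with probability at least $1/K$, as
in~\cite{papa,Scho}. Hence each block of $Km$ such steps satisfies $\Gamma$
for good with probability at least $K^{-Km}$. The mean number of steps spent
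on $\Gamma$ is at most $Km\,K^{Km}\le A^m$.

For the other steps we use a potential built from the order of elimination,
in the spirit of~\cite{ABS}. Let $\Phi$ be the sum of $v_a$ over the
violated clauses $a\notin H_R$. Flipping any variable $i$ raises $\Phi$ by
at most $s_i$. Flipping the pivot of a violated clause $a$ removes $v_a$ and
adds at most $v_a-1$. When $a\notin H_R$ is selected, the mean variation of
$\Phi$ is thus at most
\begin{equation}
-w_{a,i_a}+\sum_{i\ne i_a}w_{a,i}\,s_i
=-1+\sum_{i\ne i_a}w_{a,i}(1+s_i)\le-\frac12\ .
\end{equation}
Sum the mean variations over the first $n$ steps, use
$0\le\Phi\le\sum_{a\notin H_R}v_a\le\sum_is_i^2$, and let $n\to\infty$. This
gives
\begin{equation}
\Ex\,T_{res}\le2\sum_is_i^2+\sum_\Gamma A^{|\Gamma|}
\Big(1+2\max_{i\ {\rm in}\ \Gamma}s_i\Big)
\le3\sum_is_i^2+2\sum_\Gamma A^{2|\Gamma|}\ .
\end{equation}
The integer $s_i$ counts certain sequences of at most $R$ clauses of
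$\ball(i,R)$, so $[s_i^2]$ is bounded. Together with Lemma~\ref{lem_res},
this proves Theorem~\ref{th_relax}.

\section{Metastability above the clustering threshold}
\label{sec_meta}

In this section $\alpha_s<\alpha<\alpha_c$. We show that an energy which has
stayed above $\epsilon N$ for a long but bounded time is pushed back, on
average, above $4\epsilon N$. This is true from any starting point, so the
argument can be repeated exponentially many times.

\subsection{Linear evolution and its dual}

We work in the continuous time $u$ of the operator $\hat W'$ of~\cite{SM}.
Each pair $(a,i)$ has an independent Poisson clock of rate $w_{a,i}$. When
it rings, $i$ is flipped if $a$ is violated. The successive flips have the
law defined in Section~\ref{sec_def}.

Once the weights are chosen, we translate configurations by a solution. All
$J_a$ become zero, the initial configuration remains uniform, and a ring of
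$(a,i)$ acts as the linear map
\begin{equation}
x\mapsto x+\langle{\bf a},x\rangle\,e_i\ ,
\end{equation}
where $e_i$ is a vector of the canonical basis. Let $Q_{u,v}$ be the ordered
product of these maps over the rings in $(u,v]$. Then $x_v=Q_{u,v}x_u$, and
$Q_{u,v}$ fixes every solution. The transposed map is
\begin{equation}\label{dual}
y\mapsto y+y_i\,{\bf a}\ .
\end{equation}
We say that $i$ is {\em lit} if $y_i=1$. A clause containing a lit variable
can thus be {\em fired}, which adds ${\bf a}$ to $y$.

This is the duality of cancellative particle systems~\cite{Grif}. The idea
that repeated meetings of a process with its dual randomize a parity is
classical on lattices~\cite{BDD}, where it relies on translation invariance.
Here the rates are arbitrary, and the geometry of the solutions will take
the place of this invariance.

\subsection{Three properties of the formula}

Let $X(x)$ be the number of core clauses with $\langle{\bf a},x\rangle=1$,
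and $X_u=X(x_u)$. Let $\|x\|$ be the sum of the core degrees of the
variables with $x_i=1$, the core degree being zero outside the core. Let
$V^*$ be the set of variables whose connected component contains a core
clause. The following lemmas are proven in
Appendices~\ref{app_bar}--\ref{app_cone}.

\begin{lemma}[barrier]\label{lem_bar}
There are $\gamma,\delta\in(0,\kappa/2]$ such that, w.h.p., $X(x)>\delta N$
for every $x$ with $\gamma N\le\|x\|\le2\gamma N$.
\end{lemma}

\begin{lemma}[covering]\label{lem_cov}
For all $\epsilon,\theta>0$ there is $R$ such that the following holds
w.h.p. For every set $S$ of at least $\epsilon N$ core clauses, all but
$\theta N$ variables $i\in V^*$ have a clause of $S$ in $\ball(i,R)$.
\end{lemma}

\begin{lemma}[bounded times]\label{lem_cone}
For all $U,\theta>0$ there is $c_1>0$ such that, w.h.p., every static
heuristic has the following properties.
(a) If $0\le v-u\le U$, then with probability at least $1-1/N$ each column
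of $Q_{u,v}$ has at most $\sqrt N$ nonzero entries.
(b) If $u\le U$ and $x_0$ is either fixed or uniform, then
$\Pb(|X_u-\Ex X_u|\ge\theta N)\le e^{-c_1N}$.
\end{lemma}

We fix $\gamma$ and $\delta$, and set
\begin{equation}
\epsilon=\frac{\delta}{32K}\ .
\end{equation}
From now on $N$ is large, and the formula obeys (\ref{deg}), (\ref{kappa})
and the finitely many w.h.p.\ statements that we invoke. None of them
depends on the choice of the weights.

\subsection{The dual cannot be confined to a small set}

The next lemma is the step where clustering enters. Its proof is a linear
form of the interpolation used in overlap gap arguments~\cite{GS}.

\begin{lemma}\label{lem_rows}
Let $Q$ be a matrix which fixes every solution and has at most $\sqrt N$
nonzero entries per column. Let $B$ be a set of at most $\delta N$
variables. Then, for more than $\delta N$ core clauses $a$, the vector
$Q^{\top}{\bf a}$ has a lit variable outside $B$.
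\end{lemma}

\begin{pf}
Restrict to the core the solutions that vanish on $B$. They form a space of
dimension at least $N_c-M_c-|B|\ge\kappa N/2$. A subspace of dimension $d$
projects onto some $d$ coordinates, so it contains a vector with at least
$d$ ones. Core degrees are at least two. Hence some solution $x^*$ vanishes
on $B$ and has $\|x^*\|\ge\kappa N\ge2\gamma N$.

Move $x$ from $0$ to $x^*$ by switching on the ones of $x^*$ one at a time.
Then $Qx$ moves from $0$ to $x^*$, and $\|Qx\|$ changes by at most
$\Delta\sqrt N<\gamma N$ at each step. At some step
$\gamma N\le\|Qx\|\le2\gamma N$. By Lemma~\ref{lem_bar}, more than
$\delta N$ core clauses then have
$\langle Q^\top{\bf a},x\rangle=\langle{\bf a},Qx\rangle=1$. As $x$ vanishes
on $B$, each of these vectors $Q^\top{\bf a}$ has a lit variable outside
$B$.
\end{pf}

\subsection{Steering the dual}

The moves (\ref{dual}) are a hypergraph version of the lit-only
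$\sigma$-game~\cite{GWW}. A single lit variable near the core is enough to
control a whole branch of the formula.

\begin{lemma}\label{lem_steer}
Suppose that $y_i=1$, that $\ball(i,R+1)$ is a tree with at most $D$
clauses, and that $g$ is a core clause of $\ball(i,R)$. For $j\in g$, let
$\Gamma_j$ consist of $g$ and of the clauses of this tree whose path to $g$
arrives through $j$. For each $j$ there is a vector $y'$ such that every
vector
\begin{equation}
y'+\sum_{b\in Z}{\bf b}\ ,\qquad Z\subseteq\Gamma_j\ ,
\end{equation}
can be reached from $y$ by at most $2^D$ firings of clauses of the tree.
\end{lemma}

\begin{pf}
Call a vector {\em guarded} if it is not constant on $g\setminus\{j\}$. We
first reach a guarded vector $y'$. Follow the path from $i$ to $g$, firing
each clause on it if the next variable is not already lit. Some variable of
$g$ is then lit. Suppose the vector is not guarded. After firing $g$ if
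necessary, all variables of $g\setminus\{j\}$ are lit. Pick one of them,
$k$. Since $g$ is in the core, $k$ lies in another clause, which belongs to
the tree and meets $g$ only in $k$. Fire that clause. As $K-1\ge2$, the
result is guarded.

Adding ${\bf b}$, for $b\in\Gamma_j$, keeps a vector guarded. We claim that
this addition can be achieved by firings from any guarded vector, and argue
by induction on the distance from $b$ to $g$. The clause $g$ has a lit
variable, so it can be fired. For $b\ne g$, let $b'$ be the next clause
towards $g$, and $k$ the variable shared by $b$ and $b'$. If $k$ is lit,
fire $b$. Otherwise add ${\bf b}'$, fire $b$, and add ${\bf b}'$ again.

All the required vectors are therefore reachable. At most $2^D$ vectors can
be reached in total, which bounds the length of a shortest sequence of
firings.
\end{pf}

\subsection{Regeneration of the energy}

\begin{proposition}\label{prop}
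There is $\beta\in(0,\epsilon]$, depending only on $K$ and $\alpha$, and for
each $\eta\in(0,1]$ an integer $U$, such that the following holds w.h.p.
Take any $(\beta,\eta)$-noisy heuristic and any fixed initial configuration
$x_0$. If $\Pb(X_u\ge\epsilon N)\ge3/4$ for $u=0,1,\dots,U-1$, then
$\Ex X_U\ge4\epsilon N$.
\end{proposition}

\begin{pf}
{\em Constants.} Take $R$ from Lemma~\ref{lem_cov}, with $\theta=\delta/8$.
Choose $D$ such that w.h.p., for all but $\delta N/4$ variables $i$, the
ball $\ball(i,2R+4)$ is a tree with at most $D$ clauses. Set
\begin{equation}
\beta=\min\Big(\epsilon,\frac{\delta}{4KD}\Big)\ ,\qquad \ell=2^D\ ,\qquad
p=e^{-KD}\,\frac{\eta^\ell}{\ell!}\ ,\qquad
U=\Big\lceil\frac{4}{p\,\delta}\Big\rceil\ .
\end{equation}

{\em Exceptional variables.} Call $i$ {\em regular} if it has the above tree
property and all weights of clauses in $\ball(i,R+2)$ are at least $\eta$.
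Two variables whose balls of radius $R+2$ share a clause are within distance
$2R+4$. One small weight therefore spoils at most $KD$ variables with the
tree property, and at most $\delta N/2$ variables are irregular.

For an integer $u<U$, let $B_u$ consist of the irregular variables and of
those $i\in V^*$ for which
\begin{equation}\label{far}
\Pb\big(x_u\mbox{ violates a core clause of }\ball(i,R)\big)<\frac12\ .
\end{equation}
If (\ref{far}) holds, then with probability above $1/4$ we have
$X_u\ge\epsilon N$ and yet no violated core clause in $\ball(i,R)$. By
Lemma~\ref{lem_cov}, this never happens for more than $\delta N/8$ variables
of $V^*$ at once. So (\ref{far}) holds for at most $\delta N/2$ of them, and
$|B_u|\le\delta N$. Note that $B_u$ does not depend on the realization of
the clocks.

{\em A backward martingale.} Fix a core clause $a$. For $u=U,U-1,\dots,0$,
let $y_u=Q_{u,U}^\top{\bf a}$. This vector is obtained by applying
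(\ref{dual}) to the rings of $(u,U]$ in reverse order, so its lit variables
lie in $V^*$. Let ${\cal G}_u$ be the $\sigma$-field of these rings. For a
fixed vector $y$, put $h_u(y)=\Pb(\langle y,x_u\rangle=1)$. Since $x_u$ is
independent of ${\cal G}_u$,
\begin{equation}\label{mart}
\Pb(\,x_U\mbox{ violates }a\mid{\cal G}_u)=h_u(y_u)\ .
\end{equation}
Call $u\in\{1,\dots,U\}$ an {\em occasion} for $a$ if $y_u$ has a lit
variable outside $B_{u-1}$. We claim that, at an occasion,
\begin{equation}\label{jump}
\Pb\Big(h_{u-1}(y_{u-1})\ge\frac1{4K}\ \Big|\ {\cal G}_u\Big)\ge p\ .
\end{equation}

Indeed, let $i\notin B_{u-1}$ be lit. It is regular, and with probability at
least $1/2$ the configuration $x_{u-1}$ violates a core clause of
$\ball(i,R)$. In particular this ball has a core clause $g$. The $K$ sets
$\Gamma_j$ of Lemma~\ref{lem_steer} cover the clauses of $\ball(i,R+1)$.
Choose $j$ such that $\Gamma_j$ contains a clause violated by $x_{u-1}$ with
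probability at least $1/(2K)$.

Let $\Lambda$ be the set of clauses containing a variable of
$\ball(i,R+1)$, so that $|\Lambda|\le D$. Condition further on the rings of
all other clauses during $(u-1,u]$. Given $Z\subseteq\Gamma_j$,
Lemma~\ref{lem_steer} provides a sequence of at most $\ell$ firings, each
realized by a clock of rate at least $\eta$. With probability at least $p$,
the rings of $\Lambda$ during $(u-1,u]$, read backwards, are exactly this
sequence. These rings involve only variables of $\ball(i,R+1)$, and the
other rings involve none of them. On this event, therefore,
\begin{equation}\label{family}
y_{u-1}=y''+\sum_{b\in Z}{\bf b}\ ,
\end{equation}
where $y''$ does not depend on $Z$. If a configuration $x$ violates a clause
of $\Gamma_j$, its scalar product with (\ref{family}) equals one for exactly
half of the sets $Z$. The average of $h_{u-1}$ over the vectors
(\ref{family}) is thus at least $1/(4K)$. Some $Z$ attains this value, which
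proves (\ref{jump}).

{\em Counting occasions.} Let $\tau$ be the largest $u\in\{0,\dots,U\}$ with
$h_u(y_u)\ge1/(4K)$, or $\tau=-1$ if there is none. Put
$\pi_a=\Pb(\tau\ge0)$. For $u\ge0$ the event $\{\tau=u\}$ lies in
${\cal G}_u$, so (\ref{mart}) gives
\begin{equation}\label{stop}
\Pb(\,x_U\mbox{ violates }a\,)\ge\frac{\pi_a}{4K}\ .
\end{equation}
By (\ref{jump}), $p\;\Pb(u\mbox{ is an occasion},\ \tau<u)\le\Pb(\tau=u-1)$.
Summing over $u$, the mean number of occasions with $u>\tau$ is at most
$1/p$. There are at most $U$ other occasions, and none if $\tau=-1$. The
mean number of occasions for $a$ is hence at most $1/p+U\pi_a$.

On the other hand, apply Lemmas~\ref{lem_cone}(a) and~\ref{lem_rows} to
$Q_{u,U}$ and $B_{u-1}$. Each $u$ is an occasion for at least $3\delta N/4$
core clauses on average. Comparing the two counts,
\begin{equation}
\sum_{a\ {\rm in\ the\ core}}\pi_a\ge\frac{3\delta N}{4}-\frac{N}{pU}
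\ge\frac{\delta N}{2}\ .
\end{equation}
With (\ref{stop}) we get $\Ex X_U\ge\delta N/(8K)=4\epsilon N$.
\end{pf}

The very small probability $p$ affects only the waiting time $U$, and not
the energy that is recovered. This is why the argument closes for
arbitrarily weak noise.

\subsection{Lifetime of the metastable state}

We now prove Theorem~\ref{th_meta}. Take $\beta$ and $U$ from
Proposition~\ref{prop}, and $c_1$ from Lemma~\ref{lem_cone} with
$\theta=\epsilon/2$. Call a configuration {\em low} if $X(x)<2\epsilon N$.

First let $u\le U$. Given the clocks, the uniform initial condition makes
$a$ violated with probability $1/2$ whenever $Q_{0,u}^\top{\bf a}\ne0$.
Lemma~\ref{lem_rows} with $B=\emptyset$ and Lemma~\ref{lem_cone}(a) give
$\Ex X_u\ge(1-1/N)\,\delta N/2\ge4\epsilon N$. So $x_u$ is low with
probability at most $e^{-c_1N}$.

Next let $u>U$, and consider the event that $x_u$ is low while none of
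$x_{u-U},x_{u-U+1},\dots,x_{u-1}$ is. Condition on $x_{u-U}$ and take it as
a new initial configuration. There are two cases.
\begin{itemize}
\item If $\Ex X_n\le3\epsilon N/2$ for some integer $n<U$, then
$\Pb(X_n\ge2\epsilon N)\le e^{-c_1N}$ by Lemma~\ref{lem_cone}(b).
\item Otherwise the same lemma shows that the hypothesis of
Proposition~\ref{prop} holds. Then $\Ex X_U\ge4\epsilon N$, and
$\Pb(X_U<2\epsilon N)\le e^{-c_1N}$.
\end{itemize}
In both cases the event has probability at most $e^{-c_1N}$. By considering
the first low configuration at the times
$u-\lfloor u\rfloor,\dots,u-1,u$, we obtain for every real $u\ge0$
\begin{equation}\label{low}
\Pb(x_u\mbox{ is low})\le(u+1)\,e^{-c_1N}\ .
\end{equation}

The total rate of the clocks is at most $KN$. A low configuration, once
reached, thus lasts for a time $1/(KN)$ with probability at least $1/e$. Put
$L=e^{c_1N/3}$ and integrate (\ref{low}) over $[0,L+1]$. The probability of
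reaching a low configuration before time $L$ is at most
$eKN(L+2)^2e^{-c_1N}\le e^{-c_1N/4}$.

It remains to convert time into flips. In a configuration that is not low,
at least $2K\epsilon N-\beta N\ge\epsilon N$ available weights are at least
$\eta$, so flips occur at total rate at least one. The time needed to make
$e^{cN}$ flips, or to reach a low configuration if this comes first, has
mean at most $e^{cN}$. It exceeds $L$ with probability at most $e^{cN}/L$.
With $c=c_1/8$, the probability of meeting a low configuration during the
first $e^{cN}$ flips is at most $e^{-c_1N/4}+e^{cN}/L\le e^{-cN}$. This
proves Theorem~\ref{th_meta}.

\section{Conclusion and perspectives}
\label{sec_conclu}

The threshold of the unbiased walk does not appear to reflect the geometry
of the solutions~\cite{SM}. On random XORSAT, the best threshold among noisy
static heuristics does: it is the clustering ratio. Local biases of the kind
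proposed in~\cite{SM} extend linear time resolution to any
$\alpha<\alpha_s$, and no noisy static bias avoids metastability in the
clustered phase.

Several points are left open. The heuristic (\ref{rule}) gives zero or very
small weight to an arbitrarily small fraction of the moves, and we have not
shown that one can take $\beta=0$ in Theorem~\ref{th_relax}. We do not know
whether the noise hypothesis can be removed from Theorem~\ref{th_meta},
which would require control of rates spread over many scales. The ratio
$\alpha=\alpha_s$ is not treated, and our constant $c$ is only a lower bound
on the escape exponent. Finally, the proof depends on linearity. It says
nothing about greedy heuristics, or about the best local static heuristic
for $K$-SAT.

\appendix

\section{Components left by leaf removal}
\label{app_res}

We prove Lemma~\ref{lem_res}. Call a variable $j$ {\em deep} if it still
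lies in a clause after $R-1$ rounds of leaf removal in which $j$ itself is
never counted as a leaf. Every variable of $H_R$ is deep, and deleting
clauses cannot make a variable deep. The root of the Poisson tree is deep
with probability $q_R$, where
\begin{equation}
q_0=1\ ,\qquad q_{r+1}=1-\exp(-K\alpha\,q_r^{K-1})\ .
\end{equation}
This sequence decreases to a fixed point $q$. If $q>0$, then
$\lambda=K\alpha q^{K-1}$ in (\ref{alphas}) gives $\alpha\ge\alpha_s$. So
$q=0$, and we can choose $R$ with $q_R<\theta$. Let ${\cal E}_0$ be the
event that at most $\theta N$ variables are deep and that $\Delta\le\ln N$.
It holds w.h.p.\ and is preserved by the deletion of clauses.

Put $m_0=\lfloor\ln^2N\rfloor$. Call a set of $m$ clauses {\em loose} if at
least $m/2$ variables occur exactly once in it. With
$n=\lfloor(K-5/4)m\rfloor$, the mean number of sets of $m$ clauses spanning
at most $n$ variables is at most
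\begin{equation}
\binom Mm\binom Nn\Big(\frac nN\Big)^{Km}\le\big(C_1(m/N)^{1/4}\big)^m\ ,
\end{equation}
for a constant $C_1$. Hence w.h.p.\ every set of $m\le m_0$ clauses spans
more than $(K-5/4)m$ variables. At least $2(K-5/4)m-Km\ge m/2$ of them occur
once, so the set is loose.

Let $Y_m$ be the number of connected loose sets of $m\le m_0$ clauses in
$H_R$. Fix the indices of a set $\Gamma$ of $m$ clauses, and let $F'$ be the
rest of the formula. Condition on $F'$, which may be assumed to satisfy
${\cal E}_0$. Condition also on which positions of $\Gamma$ hold equal
variables, and assume that this pattern is connected and loose. The at most
$Km$ variables of $\Gamma$ are then a uniform sample without replacement.
Call one of them {\em crowded} if another one lies within distance $R$ of it
in $F'$.

Suppose that $\Gamma\subseteq H_R$, and that $j$ occurs once in $\Gamma$ and
is not crowded. We claim that $j$ is deep in $F'$. Run leaf removal on $F'$,
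never counting $j$ as a leaf. We show by induction on $r\le R-1$ that a
clause $b\in F'\cap H_r$ survives $r$ rounds if its variables are within
distance $R-r$ of $j$ in $F'$. The case $r=0$ is trivial. For $r\ge1$, each
variable $k\ne j$ of $b$ lies in another clause of $H_{r-1}$, which is in
$F'$ because $k$ does not occur in $\Gamma$. These clauses and $b$ survive
$r-1$ rounds by induction, so $b$ survives round $r$. Finally $j$ has degree
at least two in $H_{r-1}$ for $r=R$, so it lies in a clause of
$F'\cap H_{R-1}$. The case $r=R-1$ now gives the claim.

Thus $\Gamma\subseteq H_R$ requires at least $m/4$ deep variables or at
least $m/4$ crowded ones. The first event has probability at most
$2^{Km}\theta^{m/4}$. For the second, join two variables of $\Gamma$ if they
are within distance $R$ in $F'$, and two-colour a spanning forest of the
crowded ones. The larger colour class $J$ has at least $m/8$ elements, each
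joined to a variable outside $J$. For a given $J$, reveal the other
variables first. Each variable of $J$ then has conditional probability at
most $2Km(K\ln N)^R/N\le\theta$ of falling near one of them. The second
event therefore has probability at most $2^{Km}\theta^{m/8}$.

By counting spanning trees, the mean number of connected sets of $m$ clauses
is at most $\binom Mm m^{m-2}(K^2/N)^{m-1}\le N(eK^2)^m$. For small
$\theta$ we obtain
\begin{equation}
[{\bf 1}_{{\cal E}_0}Y_m]\le2N\big(eK^2\,2^K\theta^{1/8}\big)^m
\le N(2A^2)^{-m}\ .
\end{equation}
In particular $Y_{m_0}=0$ w.h.p. Let ${\cal E}_1$ be the event that
${\cal E}_0$ holds, that all sets of at most $m_0$ clauses are loose, and
that $Y_{m_0}=0$. On ${\cal E}_1$ every component of $H_R$ has fewer than
$m_0$ clauses, and $\sum_\Gamma A^{2|\Gamma|}\le\sum_{m<m_0}A^{2m}Y_m$. The
lemma follows.

\section{The energy barrier in the core}
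\label{app_bar}

We prove Lemma~\ref{lem_bar}. The computation extends to a small positive
energy the first moment bound on distances between solutions
of~\cite{MRZ}; see also~\cite{AM,IKKM}. By (\ref{core}),
\begin{equation}
\frac{2(K-1)N_2}{KM_c}\to\rho\equiv\frac{(K-1)\lambda}{e^\lambda-1}\ .
\end{equation}
The function minimized in (\ref{alphas}) has logarithmic derivative
$(1-\rho)/\lambda$, and $\rho$ decreases strictly with $\lambda$. The
largest root lies beyond the minimum, so $\rho<1$.

Condition on the clauses outside the core and on the core degrees $d_i^c$.
Any choice of the core clauses with these degrees leads to the same leaf
removal, so the core is uniform among such choices. It is obtained by
placing $d_i^c$ copies of each variable at random in the $\Omega=KM_c$
positions, and conditioning on no clause receiving a variable twice. Under
(\ref{deg}) the number of such repetitions is asymptotically Poisson with
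bounded mean. The conditioning thus changes probabilities by a bounded
factor, and we omit it.

Fix an integer $n\in[\gamma N,2\gamma N]$ and put $p=n/\Omega$. If
$\|x\|=n$, the copies of the variables with $x_i=1$ occupy a uniform set of
$n$ positions. For any $t>0$,
\begin{equation}
\big[p^{X(x)}\big]\le\binom{\Omega}{n}^{-1}t^{-n}f(t)^{M_c}\ ,\qquad
f(t)=\sum_{j\ {\rm even}}\binom Kj t^j+p\sum_{j\ {\rm odd}}\binom Kj t^j\ .
\end{equation}
For any $z>0$, the number of configurations of the core with $\|x\|=n$ is at
most $z^{-n}\prod_i(1+z^{d_i^c})$, the product being over core variables.
Moreover $\binom{\Omega}{n}^{-1}\le(\Omega+1)\,p^n(1-p)^{\Omega-n}$. Choose
$t^2=p/(K-1)$ and $z^2=(K-1)p$, so that $tz=p$. Then
\begin{eqnarray}
\sum_{\|x\|=n}\big[p^{X(x)}\big]
&\le&(\Omega+1)\exp\Big(-n+M_c\binom K2t^2+N_2z^2+O(Np^{3/2})\Big)
\nonumber\\
&=&(\Omega+1)\exp\Big(-\frac{1-\rho+o(1)}{2}\,n+O(Np^{3/2})\Big)\ .
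\end{eqnarray}
For small $\gamma$ this is at most $e^{-(1-\rho)\gamma N/4}$. As
$p\ge\gamma/K$, the probability that some $x$ has $\|x\|=n$ and
$X(x)\le\delta N$ is at most $(K/\gamma)^{\delta N}e^{-(1-\rho)\gamma N/4}$.
Take $\delta$ small and sum over $n$.

\section{The covering property}
\label{app_cov}

We prove Lemma~\ref{lem_cov} by the sprinkling method used for bisections of
the giant component~\cite{LM}. Let $S_r\subseteq V^*$ be the set of
variables within distance $r$ of a variable of $S$. By (\ref{deg}) and the
Cauchy--Schwarz inequality, $|S_0|\ge(K\epsilon)^2N/C_0$. If the conclusion
fails, more than $\theta N$ variables of $V^*$ lie outside $S_{R-1}$. A
clause meets both $S_r$ and its complement for at most one $r$. For some
$r<R$, at most $N/R$ clauses do so. Put
$\mu=\min(\theta,(K\epsilon)^2/C_0)$. It suffices to exclude a partition of
the variables into two sides, each with at least $\mu N$ variables of $V^*$,
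which is crossed by a set $Z$ of at most $N/R$ clauses.

Let $F_2$ consist of the last $\lceil\nu N\rceil$ clauses, and $F_1$ of the
others. Call a component {\em large} if it has at least $k$ variables, and
let $W$ be the union of the large components of $F_1$. Both $W$ and $V^*$
lie in the union $W'$ of the components of $F$ that are large or contain a
cycle. By local convergence, $|W|/N$ and $|W'|/N$ tend to the probabilities
that the Poisson tree has at least $k$ variables, at ratios $\alpha-\nu$ and
$\alpha$ respectively. The survival probability of this tree is continuous
in the ratio. We can therefore fix $\nu>0$ such that, for every large enough
$k$, w.h.p.\ $|V^*\setminus W|\le\mu N/4$.

Deleting a clause removes at most $Kk$ variables from the large components.
Take $R\ge\max(4Kk/\mu,2/\nu)$. Each side of the partition then has at least
$\mu N/2$ variables in large components of $F_1\setminus Z$, and each of
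these components lies on one side. Given $F_1$ and the indices in $Z$, there
are at most $2^{N/k}$ ways to split these components in this manner. For
each of them, every one of the at least $\nu N/2$ clauses of
$F_2\setminus Z$ joins the two groups with probability at least $\mu^2/4$,
independently. The probability that a forbidden partition exists is at most
\begin{equation}
o(1)+\sum_{j\le N/R}\binom Mj\;2^{N/k}\,e^{-\nu\mu^2N/8}\ .
\end{equation}
This tends to zero if first $k$, and then $R$, are chosen large enough.

\section{Evolution over bounded times}
\label{app_cone}

We prove Lemma~\ref{lem_cone}. For (a), grow a set of variables from
$\{j\}$, adding $i$ whenever a clock $(a,i)$ rings and $a$ meets the set.
This set contains the support of $Q_{u,v}e_j$. At size $n$ it grows at rate
at most $K\Delta n$. By comparison with a Yule process, its final size is
dominated by a geometric variable of mean $e^{K\Delta U}$, which is
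$N^{o(1)}$ by (\ref{deg}). It exceeds $\sqrt N$ with probability at most
$\exp(-N^{1/2-o(1)})$. Sum over $j$.

For (b), fix a core clause $a$, with first variable $o_a$. Its {\em cone}
starts at time $u$ as the set of its variables. Going backwards to time
zero, whenever a clause meeting the cone rings, we add all its variables.
The status of $a$ at time $u$ is determined by the initial values on the
cone and by the rings of the clauses meeting it.

If the cone leaves $\ball(o_a,r)$, there is a self-avoiding path of $r$
clauses, starting at a variable of $a$, whose clauses ring in succession
backwards in time. Let $n_r(a)$ be the number of self-avoiding paths of this
length and origin. Whatever the weights, the probability of leaving is at
most $\min(1,n_r(a)(KU)^r/r!)$. On the Poisson tree the mean of $n_r(a)$
grows only exponentially with $r$. We can thus fix $r$ such that w.h.p.\
these bounds add up to at most $\theta N/8$. We then fix $D'$ such that
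w.h.p.\ at most $\theta N/8$ clauses $a$ have more than $D'$ clauses in
$\ball(o_a,2r+2)$, and discard those.

Let $\Sigma_1$ count the remaining core clauses that are violated at time
$u$ and whose cone stays in $\ball(o_a,r)$. Define $\Sigma_0$ in the same
way with satisfied clauses. Then $\Sigma_1\le X_u$ and
$\Sigma_0\le M_c-X_u$, and in each inequality the means of the two sides
differ by at most $\theta N/4$. The terms for $a$ and $b$ depend on disjoint
sets of clocks and initial values if $o_a$ and $o_b$ are at distance more
than $2r+1$. A greedy colouring therefore splits each sum into $D'$ sums of
independent indicators. By Hoeffding's inequality, each of $\Sigma_0$ and
$\Sigma_1$ falls $\theta N/2$ below its mean with probability at most
$D'\exp(-\theta^2N/(2D'^2))$. This bounds both tails of $X_u$ and proves
(b).

\begin{thebibliography}{99}
\bibitem{papa} C.H. Papadimitriou, in {\em Proc. 32nd IEEE Symposium on
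Foundations of Computer Science}, p. 163 (1991).
\bibitem{SM} G. Semerjian and R. Monasson, Phys. Rev. E {\bf 67}, 066103
(2003); cond-mat/0301272.
\bibitem{BHW} W. Barthel, A.K. Hartmann and M. Weigt, Phys. Rev. E {\bf 67},
066104 (2003).
\bibitem{CDMM} S. Cocco, O. Dubois, J. Mandler and R. Monasson, Phys. Rev.
Lett. {\bf 90}, 047205 (2003).
\bibitem{MRZ} M. M\'ezard, F. Ricci-Tersenghi and R. Zecchina, J. Stat.
Phys. {\bf 111}, 505 (2003).
\bibitem{Molloy} M. Molloy, Random Struct. Algorithms {\bf 27}, 124 (2005).
\bibitem{AM} D. Achlioptas and M. Molloy, Random Struct. Algorithms
{\bf 46}, 197 (2015).
\bibitem{IKKM} M. Ibrahimi, Y. Kanoria, M. Kraning and A. Montanari, Ann.
Appl. Probab. {\bf 25}, 2743 (2015).
\bibitem{DM} O. Dubois and J. Mandler, in {\em Proc. 43rd IEEE Symposium on
Foundations of Computer Science}, p. 769 (2002).
\bibitem{PS} B. Pittel and G.B. Sorkin, Combin. Probab. Comput. {\bf 25},
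236 (2016).
\bibitem{ABS} M. Alekhnovich and E. Ben-Sasson, SIAM J. Comput. {\bf 36},
1248 (2007).
\bibitem{CF} A. Coja-Oghlan and A. Frieze, SIAM J. Comput. {\bf 43}, 1456
(2014).
\bibitem{CHH} A. Coja-Oghlan, A. Haqshenas and S. Hetterich, SIAM J.
Discrete Math. {\bf 31}, 1160 (2017).
\bibitem{Kaski} P. Kaski, {\em Barriers and local minima in energy
landscapes of stochastic local search}, cs/0611103.
\bibitem{IBM} G. Istrate, C. Bonchi\c{s} and M. Marin, {\em Interactive
particle systems on hypergraphs, drift analysis and the WalkSAT algorithm},
arXiv:1909.12353.
\bibitem{AMZ} F. Altarelli, R. Monasson and F. Zamponi, J. Phys.: Conf. Ser.
{\bf 95}, 012013 (2008); arXiv:0709.0367.
\bibitem{Yung} K. Yung, {\em Limits of sequential local algorithms on the
random $k$-XORSAT problem}, arXiv:2404.17775.
\bibitem{MS} A. Montanari and G. Semerjian, J. Stat. Phys. {\bf 124}, 103
(2006).
\bibitem{Scho} U. Sch\"oning, in {\em Proc. 40th IEEE Symposium on
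Foundations of Computer Science}, p. 410 (1999).
\bibitem{Grif} D. Griffeath, {\em Additive and Cancellative Interacting
Particle Systems}, Lecture Notes in Mathematics {\bf 724} (Springer, 1979).
\bibitem{BDD} M. Bramson, W.-D. Ding and R. Durrett, Stochastic Process.
Appl. {\bf 37}, 1 (1991).
\bibitem{GS} D. Gamarnik and M. Sudan, Ann. Probab. {\bf 45}, 2353 (2017).
\bibitem{GWW} J. Goldwasser, X. Wang and Y. Wu, European J. Combin.
{\bf 30}, 774 (2009).
\bibitem{LM} M.J. Luczak and C. McDiarmid, Random Struct. Algorithms
{\bf 18}, 31 (2001).
\end{thebibliography}

\end{document}
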